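# Almost global stability of a two-stage tilt estimator from its local stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main stability theorem for the humanoid tilt estimator of Benallegue, Cisneros, Benallegue, Chitour, Morisawa and Kanehiro. The theorem says that, with exact measurements and arbitrary positive gains, the estimation error tends to zero from an open dense set of initial conditions. Earlier arguments first show that every trajectory converges to one of two equilibria, and then study the unstable one. We use neither step. Local stability, read off a triangular Jacobian, supplies one converging trajectory. A scalar linear equation then shows that, of any two distinct trajectories driven by the same first stage, at least one also converges. The convergence of the remaining trajectories to the unstable equilibrium is recovered as a consequence.

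## I. Introduction

To keep its balance, a humanoid robot needs its tilt, that is, the direction of gravity in its own frame. An accelerometer mixes gravity with the acceleration of the body, and a velocity signal makes it possible to separate them. In [1], this velocity is obtained from the contacts with the ground and fed to a two-stage observer from the family of [2]. The first stage is linear and close to the observer of [3]. The second stage follows the output of the first while staying on the unit sphere. The main theoretical result of [1], its Theorem 2, is that this cascade is almost globally stable.

Several proofs are available. The one in [1] builds a four-term Lyapunov function, bounds its derivative by a quadratic form, and linearizes at the upside-down equilibrium. Its conclusion rests implicitly on the invariance principle and the stable manifold theorem. The result also follows from the cascade theorem of Welde, Kvalheim and Kumar [4], whose proof uses chain recurrence and stable manifolds.

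The simplest argument known to us, and the closest to ours, is that of Bouazza, Berkane and Hamel [5, Theorem 1]. It concerns a visual-inertial observer with the same equation on the sphere. After proving local stability, they use an integrability estimate and Barbalat's lemma to show that every solution tends to one of the two poles. An identity for the distance between two solutions then shows that at most one tends to the wrong pole. Frouvelle and Liu [6, Proposition 3] had followed the same two global steps for an alignment model, with a comparison principle in place of Barbalat's lemma.

All these arguments must first determine where an arbitrary trajectory goes. This paper shows that this is unnecessary. It has two contributions:

1. We prove the theorem of [1], under its original hypotheses, from local stability and the distance identity alone. The proof needs no dissipation estimate and never mentions the unstable equilibrium.
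2. We deduce from it, by compactness, the behavior of all trajectories, which the earlier proofs need as an input.

What is new is the argument. The sharper conclusions that we state along the way have counterparts in [5], [6]. Section II recalls the observer, Section III states the results, and Section IV compares the proofs and credits the ingredients. The appendix contains the proofs.

## II. Problem statement

### A. State and measurements

Let $R\in SO(3)$ be the orientation of the sensor, $e_z$ the upward unit vector, and $g_0>0$ the gravity constant. Write $S(a)c=a\times c$, and let $\mathbb S^2$ be the unit sphere of $\mathbb R^3$. The state consists of the linear velocity $x_1$ in the sensor frame and the tilt $x_2=R^Te_z$.

As in the theorems of [1], the gyrometer signal $y_g$, the accelerometer signal $y_a$ and the velocity signal $y_v=x_1$ are assumed exact. Then $\dot R=RS(y_g)$ and

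$$
\dot x_1=-S(y_g)x_1-g_0x_2+y_a,\qquad \dot x_2=-S(y_g)x_2. \tag{1}
$$

### B. Two-stage observer and error dynamics

The observer of [1] evolves in $\mathbb R^3\times\mathbb R^3\times\mathbb S^2$ according to

$$
\begin{cases}
\dot{\hat x}_1=-S(y_g)\hat x_1-g_0\hat x_2'+y_a+\alpha_1(y_v-\hat x_1),\\
\dot{\hat x}_2'=-S(y_g)\hat x_2'-\frac{\alpha_2}{g_0}(y_v-\hat x_1),\\
\dot{\hat x}_2=-S\big(y_g-\gamma S(\hat x_2)\hat x_2'\big)\hat x_2.
\end{cases} \tag{2}
$$

Throughout, $\alpha_1,\alpha_2,\gamma$ are arbitrary positive constants. Define the errors

$$
z_1=R(x_1-\hat x_1),\qquad z_2'=R(x_2-\hat x_2'),\qquad z_2=R(x_2-\hat x_2).
$$

On differentiation the terms in $y_g$ cancel, which leaves

$$
\begin{cases}
\dot z_1=-\alpha_1z_1-g_0z_2',\\
\dot z_2'=\frac{\alpha_2}{g_0}z_1,\\
\dot z_2=\gamma S^2(e_z-z_2)(z_2-z_2').
\end{cases} \tag{3}
$$

The state space is $\Upsilon=\mathbb R^3\times\mathbb R^3\times\{z: e_z-z\in\mathbb S^2\}$. Let $\Upsilon_0\subset\Upsilon$ be the set of initial conditions whose trajectory tends to the origin. The problem is to show that $\Upsilon_0$ is open and dense.

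## III. Stability of the tilt estimation

### A. The error dynamics on the unit sphere

Set

$$
\eta=(z_1,z_2'),\qquad u=e_z-z_2,\qquad b=\gamma(e_z-z_2').
$$

Since $S^2(u)=uu^T-I$ and $\gamma(z_2-z_2')=b-\gamma u$, system (3) becomes

$$
\dot\eta=A\eta,\qquad A=\begin{bmatrix}-\alpha_1I_3&-g_0I_3\\ \frac{\alpha_2}{g_0}I_3&0\end{bmatrix}, \tag{4}
$$

$$
\dot u=b-(b^Tu)\,u. \tag{5}
$$

We identify $\Upsilon$ with $\mathbb R^6\times\mathbb S^2$ through $(\eta,u)$, so that the origin of (3) is $(0,e_z)$. The signal $b(t)$ depends only on $\eta(0)$. The right-hand side of (5) is smooth and tangent to a compact sphere, so solutions exist for all positive and negative times.

### B. Global exponential stability of the first stage

**Theorem 1.** *The matrix $A$ is Hurwitz, so every solution of (4) tends to zero exponentially.*

Indeed, its characteristic polynomial is $(\lambda^2+\alpha_1\lambda+\alpha_2)^3$, with $\alpha_1,\alpha_2>0$.

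### C. Almost global stability of the cascade

The next statement contains the main theorem of [1].

**Theorem 2.** *For each $\eta_0\in\mathbb R^6$, at most one $u_0\in\mathbb S^2$ satisfies $(\eta_0,u_0)\notin\Upsilon_0$. The set $\Upsilon_0$ is open and dense in $\Upsilon$, and its complement has measure zero.*

The idea, carried out in Appendix B, is to compare two distinct solutions $u,v$ of (5) with a third solution $p$ that tends to $e_z$. The ratio

$$
W=\frac{(1-u^Tp)(1-v^Tp)}{1-u^Tv}
$$

satisfies $\dot W=-2(b^Tp)W$. This rate does not involve $u$ or $v$, so $W$ tends to zero wherever they may be. One of them must therefore approach $p$, and local stability captures it.

### D. Local exponential stability

Besides Theorem 1, the only stability property that this argument needs is local. It is Theorem 3 of [1], and Appendix A reproves it by the same linearization, without using Theorem 2.

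**Theorem 3.** *The origin of (3) is locally exponentially stable.*

Theorems 2 and 3 together give almost global asymptotic stability, including stability in the sense of Lyapunov.

### E. The exceptional trajectories

The last statement is not needed for the theorem of [1]. Appendix C derives it from Theorems 1–3.

**Theorem 4.** *The set $\Upsilon\setminus\Upsilon_0$ is the graph of a continuous map $\mathbb R^6\to\mathbb S^2$. Every trajectory in this set tends to $(\eta,u)=(0,-e_z)$, which is the equilibrium $(0,0,2e_z)$ of (3).*

Thus, with exact measurements, for each initialization of $\hat x_1$ and $\hat x_2'$ exactly one initial tilt estimate fails to converge to the true tilt.

## IV. Comparison with earlier proofs

### A. Steps removed

Each of [1], [4], [5] proves local stability, as we do. The table lists the global steps of each argument.

| Argument | Every trajectory has a limit | Few trajectories miss the origin |
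|---|---|---|
| [1] | Global Lyapunov function, invariance principle | Second linearization, stable manifold theorem |
| [4] | Chain recurrence for asymptotically autonomous flows | Hyperbolicity, stable manifold theorem |
| [5] | Integrability estimate, Barbalat's lemma | Distance identity near the wrong pole |
| [6] | Comparison with a family of scalar equations | Distance identity near the wrong pole |
| This paper | Not needed | Distance identity, with one converging solution |

Relative to [5] and [6], we keep the algebraic identity and remove the global convergence analysis. Apart from basic facts on differential equations, the only theorem used for openness and density is stability by linearization. The comparison concerns system (3): reference [4] covers far more general cascades, and [5] allows a time-varying first stage, which we do not treat.

### B. Origin of the ingredients

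The distance identity, equation (7) below, appears in [6, Eq. (15)] and in [5]. The cancellation that gives the equation for $W$ is the one behind the conservation of cross-ratios in synchronization models, on the circle [7] and on spheres [8], [9]. Reference [9] also studies how many particles converge to opposite poles.

Geometrically, when $u,v\ne p$, the number $1/(2W)$ is the squared distance between the images of $u$ and $v$ under the inversion $x\mapsto(x-p)/\|x-p\|^2$. This is the spherical form of the classical reduction of a Riccati equation by a known solution. The underlying principle, that degenerating Möbius maps collapse all but one point along a subsequence, is the convergence property studied in [10]. None of these results is invoked in the proofs. Our contribution is to obtain the known solution from local stability, and to see that this removes the need to study the other trajectories.

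## V. Conclusion

For the tilt estimator of [1], with exact measurements and any positive gains, almost global stability follows from local stability and one scalar linear equation. The proofs use only two facts about the first stage: $A$ is Hurwitz, and $z_2'$ is a linear function of $\eta$. They therefore apply unchanged to the constant-gain two-step tilt observers of any order in [2, Sections 3.1 and 3.2].

## Appendix: Proofs

### A. Proof of Theorem 3

We use the standard fact that an equilibrium of a $C^1$ vector field with Hurwitz Jacobian is locally exponentially stable [11, Chapter 4].

Let $\Pi:\mathbb R^3\to\mathbb R^2$ be the horizontal projection. On the open upper hemisphere, $h=\Pi u$ is a smooth coordinate, and $\|h\|\le\|z_2\|\le\sqrt2\,\|h\|$. Equation (5) gives

$$
\dot h=-\gamma\,\Pi z_2'-(b^Tu)\,h .
$$

At the equilibrium, $h=0$ and $b^Tu=\gamma$. The Jacobian in the coordinates $(\eta,h)$ is therefore block triangular, with diagonal blocks $A$ and $-\gamma I_2$. Both are Hurwitz. ∎

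### B. Proof of Theorem 2

By Theorem 3, there is $\delta>0$ such that

$$
N=\{(\eta,u):\ \|\eta\|<\delta,\ \|u-e_z\|<\delta\}\subset\Upsilon_0. \tag{6}
$$

A trajectory thus starts in $\Upsilon_0$ if and only if it meets the open set $N$. By continuous dependence on initial conditions, $\Upsilon_0$ is open.

Fix $\eta_0$, and with it the signal $b(t)$. By Theorem 1, $b(t)\to\gamma e_z$, and there is $T\ge0$ such that $\|\eta(t)\|<\delta$ for all $t\ge T$. Let $p$ be the solution of (5) with $p(T)=e_z$. By (6), $p(t)\to e_z$.

For any two solutions $u,v$ of (5), put $D_{uv}=1-u^Tv=\frac12\|u-v\|^2\in[0,2]$. Then

$$
\dot D_{uv}=-b^Tv+(b^Tu)\,u^Tv-b^Tu+(b^Tv)\,u^Tv=-b^T(u+v)\,D_{uv}. \tag{7}
$$

Suppose that $u(0)\ne v(0)$. By (7), $D_{uv}$ never vanishes, so $W=D_{up}D_{vp}/D_{uv}$ is well defined. Applying (7) to its three factors gives

$$
\dot W=-b^T\big[(u+p)+(v+p)-(u+v)\big]\,W=-2(b^Tp)\,W. \tag{8}
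$$

Since $b^Tp\to\gamma>0$, we have $W\to0$. Moreover $\|u-p\|^2\|v-p\|^2=4D_{uv}W\le8W$, so

$$
\min\{\|u-e_z\|,\ \|v-e_z\|\}\le(8W)^{1/4}+\|p-e_z\|\longrightarrow0 .
$$

At some time $t\ge T$ this minimum is less than $\delta$, and one of the two trajectories is then in $N$. Hence, of any two distinct points of $\{\eta_0\}\times\mathbb S^2$, at least one lies in $\Upsilon_0$. This is the first assertion.

A sphere with one point removed is dense in the sphere, so $\Upsilon_0$ is dense in $\Upsilon$. Its complement is closed and meets each sphere $\{\eta_0\}\times\mathbb S^2$ in at most one point, so it has measure zero by Fubini's theorem. ∎

### C. Proof of Theorem 4

The set $\Gamma=\Upsilon\setminus\Upsilon_0$ is closed and invariant. It contains the equilibrium $(0,-e_z)$, which by Theorem 2 is its only point with $\eta=0$. By Theorem 1, a trajectory in $\Gamma$ is bounded and all its limit points lie in $\Gamma\cap\{\eta=0\}$. It therefore tends to $(0,-e_z)$.

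Next, suppose that a whole sphere $K=\{\eta_0\}\times\mathbb S^2$ lies in $\Upsilon_0$. By Theorem 3, $(0,e_z)$ has an open neighborhood $N'$ from which no forward trajectory reaches $u=-e_z$. Let $\phi_t$ be the flow of (4)–(5). The open sets $\phi_t^{-1}(N')$, $t\ge0$, cover the compact set $K$, so finitely many of them do. If $\tau$ is the largest of the corresponding times, no trajectory starting in $K$ has $u(\tau)=-e_z$. But solving (5) backward from $u(\tau)=-e_z$ produces such a trajectory, a contradiction.

With Theorem 2, this shows that $\Gamma$ is the graph of a map $\mathbb R^6\to\mathbb S^2$. The map is continuous because its graph is closed and $\mathbb S^2$ is compact. ∎
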